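\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\eq}[1]{(\ref{eq:#1})}
\newcommand{\thm}[1]{Theorem~\ref{thm:#1}}
\newcommand{\lem}[1]{Lemma~\ref{lem:#1}}
\newcommand{\prop}[1]{Proposition~\ref{prop:#1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sign}{sign}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\begin{document}
\title{On cause without time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For independent random variables, suppose that we know the probability that each one is the smallest (cause) in every finite subfamily, but nothing about the value of the minimum (time). We ask whether this determines the distributions up to a common strictly increasing transformation. Let $K>1$ and $0<\lambda_1\le\lambda_2\le\cdots$. We prove that it does so for every infinite sequence whose $k$th hazard rate stays in $[\lambda_k,K\lambda_k]$ if and only if $\sum_k1/(k\lambda_k)=\infty$. When the series converges, it fails even for some sequence of exponential variables in this class. For $n$ variables with hazard rates in $[1,K]$, the distribution functions are determined, up to such a transformation, within a uniform error of order $n^{-\min(1,2/K)}$, and this order is sharp. Finally, for nondegenerate infinite sequences, Kella's characterization of independence of time and cause remains true when time is only compared with other competitors. This needs no further assumption in the geometric case, and holds under the above growth condition in the exponential case.
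\end{abstract}

\bigskip
\noindent {\bf AMS Subject Classification (MSC2020):} Primary 62E10; Secondary 60E05, 90B25, 91B06.

\section{Introduction}

Let $X_1,X_2,\ldots$ be independent, almost surely finite random variables, viewed as the epochs at which competing events would occur. When the indices in a finite set $A$ compete, $\min_{k\in A}X_k$ is the {\em time} and an index at which it is attained is a {\em cause}. Suppose that there is no clock, so that all we know are the probabilities
\begin{equation}\label{eq:p}
p_X(i,A)=P(X_i<X_k\ \text{for all}\ k\in A\setminus\{i\})\,,\qquad i\in A\,.
\end{equation}
These do not change when one strictly increasing function $g$ is applied to all the variables. The question is whether anything else has been lost.

The basic example is that of exponential variables with rates $\lambda_k$, or their images under a common $g$, which are called {\em $g$-exponential}. For these,
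\begin{equation}\label{eq:luce}
p_X(i,A)=\frac{\lambda_i}{\sum_{k\in A}\lambda_k}\,.
\end{equation}
This is a factor of Cox's partial likelihood \cite{cox} and is also Luce's choice rule \cite{luce}. Thus a special case of the question is whether \eq{luce} forces independent variables to have proportional hazards.

We prove three results. The first (\thm{main}) is an exact threshold. Fix $K>1$ and $0<\lambda_1\le\lambda_2\le\cdots$, and consider the infinite independent sequences whose $k$th hazard rate is an arbitrary measurable function with values in $[\lambda_k,K\lambda_k]$. All of them are determined by \eq{p}, up to $g$ and among all independent sequences, if and only if
\begin{equation}\label{eq:slow}
\sum_{k=1}^\infty\frac{1}{k\lambda_k}=\infty\,.
\end{equation}
In particular, \eq{luce} forces proportional hazards when the rates are of order $\log k$, but not for some rates of order $(\log k)^2$. The second (\thm{finite}) concerns $n$ variables with hazard rates in $[1,K]$. It shows that the largest ambiguity left in the distribution functions, apart from $g$, has exact order $n^{-\min(1,2/K)}$. The third (\thm{ties}) allows ties, and characterizes infinite $g$-geometric sequences, as well as $g$-exponential ones which obey the growth condition, by an independence property that involves only comparisons.

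When time is observed, the situation is well understood. In \cite{berman} it was shown that the joint law of time and cause determines continuous independent competing risks. The link between proportional hazards and independence of time and cause goes back to \cite{armitage,allen,sethuraman}. Kella \cite{kella}, whose paper is our starting point, removed all continuity assumptions and showed that, outside of degenerate cases, this independence holds exactly for $g$-exponential and $g$-geometric variables. See \cite{va} for recent work on other order statistics.

When time is not observed, McFadden \cite{mcfadden} and Yellott \cite{yellott} showed that \eq{luce} characterizes the extreme value distribution among models formed by all translates of one distribution. The closest earlier work that we know of is by Dagsvik \cite{dagsvik}. There the translation structure is dropped, and the $g$-exponential form is derived, in the language of utilities, for a model with an infinite universe of alternatives. \thm{main} says how rich such a universe has to be, since being infinite is not by itself enough, and it is not restricted to \eq{luce}. Nevzorov's characterization of $F^\alpha$-schemes by record indicators \cite{nevzorov} is also ordinal, but it uses an additional competitor whose distribution may be chosen freely. The idea of locating a latent variable by counting the comparisons that it wins is familiar from item response theory \cite{douglas}. It is one ingredient below, but both the threshold and the rate are obtained with additional tests that take both signs.

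The results and their proofs are in Section~\ref{setup}. Section~\ref{discussion} collects some consequences and limitations.

\section{Setup and main results}\label{setup}

Every sequence $X=(X_k)$ or $Y=(Y_k)$ below, finite or infinite, consists of independent, almost surely finite random variables. Sets of indices are finite. We write $[n]=\{1,\ldots,n\}$ and $a^+=\max(a,0)$, use `$\sim$' for equality in distribution, and shorten {\em if and only if} to {\em iff}. Denote
\[
S_k(t)=1-F_{X_k}(t)=P(X_k>t)\,,\qquad R_k(s)=P(Y_k>s)\,,
\]
and let $S(t)$ and $R(s)$ be the vectors with these coordinates. To say that $Y_k$ has hazard rate $h_k$ means that $R_k(s)=\exp(-\int_0^sh_k(u)du)$ for $s\ge0$.

\begin{Definition}
$X$ and $Y$ have the same causes if $p_X(i,A)=p_Y(i,A)$ for all $A$ and $i\in A$. A sequence $Y$ of positive variables is determined by its causes if, for every $X$ with the same causes, there is a strictly increasing $g:(0,\infty)\to\mathbb{R}$ such that $X_k\sim g(Y_k)$ for all $k$.
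\end{Definition}

Note that $X$ is allowed to have atoms and arbitrary supports.

\begin{Definition}
For a sequence $\lambda=(\lambda_k)_{k\ge1}$ of positive numbers and $K\ge1$, $\cH(\lambda,K)$ is the class of sequences $Y$ such that each $Y_k$ has a hazard rate with values in $[\lambda_k,K\lambda_k]$. We call $\lambda$ slow if either $\lambda_k$ does not tend to infinity, or it does and its nondecreasing rearrangement satisfies \eq{slow}.
\end{Definition}

We will use the following three facts repeatedly. First, call a polynomial $\Phi(x)$ in finitely many coordinates {\em multi-affine} if it has degree at most one in each of them. Since $p_X(i,A)=E\prod_{k\in A\setminus\{i\}}S_k(X_i)$, sequences with the same causes satisfy
\begin{equation}\label{eq:basic}
E\Phi(S(X_i))=E\Phi(R(Y_i))
\end{equation}
for every multi-affine $\Phi$ that does not involve $x_i$.

Second, let $X$ have the same causes as $Y\in\cH(\lambda,K)$. Each $R_k$ is a decreasing bijection from $[0,\infty]$ to $[0,1]$, and we put $T_k(x)=R_k^{-1}(x_k)$. In order to find $g$, it suffices to show that
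\begin{equation}\label{eq:clock}
T_k(S(t))\ \text{does not depend on $k$, for every $t$.}
\end{equation}
Indeed, if $T(t)$ is the common value and $g(s)=\inf\{t|\,T(t)\ge s\}$, then $P(g(Y_k)>t)=R_k(T(t))=S_k(t)$. If $g$ were constant on an interval, then $P(X_1=X_2)$ would be positive. This is impossible, as $p_X(1,\{1,2\})+p_X(2,\{1,2\})=1$.

Third, let $Z$ be a sum of independent Bernoulli variables with $EZ=\mu$. By Chernoff's bound, $P(Z\ge a)$ for $a\ge\mu$ and $P(Z\le a)$ for $0\le a\le\mu$ are at most
\begin{equation}\label{eq:chernoff}
\exp\left(-a\log(a/\mu)+a-\mu\right)\le\exp\left(-(\sqrt a-\sqrt\mu)^2\right)\,.
\end{equation}

We begin with the case in which the rates do not tend to infinity, where moments are enough.

\begin{Lemma}\label{lem:moments}
Let $U,V$ be random variables. Let $\phi_k,\psi_k$, $k\ge1$, be nonnegative nondecreasing functions that converge pointwise to $\phi,\psi$, with infinite limits allowed. Assume that $E\prod_{k\in A}\phi_k(U)=E\prod_{k\in A}\psi_k(V)$ for all $A$, and that $\psi_k(V)\le Z$ for all $k$, where $Z$ has a finite exponential moment. Then $\phi(U)\sim\psi(V)$.
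\end{Lemma}

\begin{proof}[\bf Proof:]
Fix $m\ge1$ and let $z_r(u)=\prod_{k=rm+1}^{rm+m}\phi_k(F_U^{-1}(u))$ for $u\in(0,1)$. These functions are nondecreasing, $\int z_r\le EZ^m$, and $\int z_rz_{r'}\le EZ^{2m}$ for $r\ne r'$. If they are not uniformly integrable, then there are $c>0$, $r_j\to\infty$ and $u_j\uparrow1$ with $\int_{u_j}^1z_{r_j}\ge c$. For fixed $r$ and large $j$ this gives $cz_r(u_j)\le\int z_rz_{r_j}\le EZ^{2m}$. So all the $z_r$ are bounded by one constant, a contradiction. Therefore $E\phi(U)^m=\lim_r\int z_r=E\psi(V)^m$. Since $\psi(V)\le Z$, these moments determine the distribution.
\end{proof}

\begin{Proposition}\label{prop:bounded}
If $\lambda_k$ does not tend to infinity, then every $Y\in\cH(\lambda,K)$ is determined by its causes.
\end{Proposition}

\begin{proof}[\bf Proof:]
Let $X$ have the same causes. By Helly's theorem there is a subsequence along which $\lambda_k\le\Lambda<\infty$ and the functions $\phi_k=(1-S_k)/\lambda_k$ and $\psi_k=(1-R_k)/\lambda_k$ converge pointwise, say to $\phi$ and $\psi$. Since $e^{-K\Lambda s}\le\psi_k'(s)\le K$ a.e., $\psi$ is continuous and strictly increasing on $[0,\infty)$, and $\psi_k(Y_i)\le KY_i$. Omitting the index $i$ from the subsequence, we get from \eq{basic} and \lem{moments} that $\phi(X_i)\sim\psi(Y_i)$ for every $i$. Now $S_i(t)$ lies between $P(\phi(X_i)>\phi(t))$ and $P(\phi(X_i)\ge\phi(t))$. Both equal $R_i(T)$, where $T=\sup\{s\ge0|\,\psi(s)\le\phi(t)\}$. This proves \eq{clock}.
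\end{proof}

Suppose next that $\lambda_k\uparrow\infty$ and that $X$ has the same causes as $Y\in\cH(\lambda,K)$. It may now happen that only finitely many $Y_k$ exceed any given $s>0$, and then counting survivors does not measure time accurately. We will replace $x_k$ by $x_k/R_k(a)$, which imitates conditioning on survival up to $a$. Before time $a$ these ratios are not probabilities, and the resulting tests are very large there. They will be suppressed by means of faster competitors. Denote
\[
\Gamma=\{S(t)|\,t\in\mathbb{R}\}\cup\{R(s)|\,s>0\}\,,\qquad\eta_n=e^{-n^3}\,.
\]

\begin{Definition}
A gate of order $n$ at $s\ge0$ is a multi-affine $\Phi$ that does not involve $x_1,\ldots,x_n$ and is such that, for all $x\in\Gamma$,
\begin{description}
\item{(i)} $-\eta_n\le\Phi(x)\le1$;
\item{(ii)} $\Phi(x)\le\eta_n$ if $T_k(x)\le s-1/n$ for some $k\le n$;
\item{(iii)} $\Phi(x)\ge1-\eta_n$ if $T_k(x)\ge s+1/n$ for some $k\le n$.
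\end{description}
\end{Definition}

The constant $1$ is a gate of every order at $0$. A gate of order $n$ is also a gate of every smaller order. The next lemma moves a gate forward, at the price of lowering its order.

\begin{Lemma}\label{lem:gate}
Given $L>0$, the following holds for all sufficiently large $n$, with $N=n^{10}$. If there is a gate of order $N$ at $s$ and
\begin{equation}\label{eq:step}
s'\le L\,,\qquad\frac2n\le s'-s\le\frac{\log n}{K\lambda_N}\,,
\end{equation}
then there is a gate of order $n$ at $s'$.
\end{Lemma}

\begin{proof}[\bf Proof:]
How large $n$ must be will depend only on $L$, $K$ and $\lambda_1$. Note that \eq{step} implies $\lambda_N\le n\log n$. Let $\Phi$ be the given gate. Put $B=[N]\setminus[n]$, $a=(s-1/N)^+$, $\gamma=1/(4n)$, $\eta=\eta_n^2$ and
\[
w_k=\frac{x_k}{R_k(a)}\,,\qquad m(x)=\sum_{k\in B}w_k\,,\qquad\nu(r)=m(R(r))\,.
\]
If $|r-s'|\le4\gamma$, then $r\ge s+1/n$ and $r-a\le2(s'-s)$, so that $n^{-2}\le R_k(r)/R_k(a)\le1$ for $k\in B$. All hazard rates are at least $\lambda_1$. Hence, over any subinterval of $[s'-4\gamma,s'+4\gamma]$ of length $\gamma$, $\nu$ decreases by at least $\lambda_1n^7/8$, and each $R_k$ with $k\le n$ decreases by at least
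\begin{equation}\label{eq:drop}
\gamma\lambda_1e^{-K(L+1)n\log n}>3\eta\,.
\end{equation}
For $|r-s'|\le2\gamma$ define
\[
\Psi_r(x)=\sum_{D\subset B,\ |D|\le\nu(r)}\ \prod_{k\in D}w_k\prod_{k\in B\setminus D}(1-w_k)\,,\qquad\Phi_r=\Phi\Psi_r\,.
\]
The two factors of $\Phi_r$ involve different coordinates, so $\Phi_r$ is multi-affine, and it does not involve $x_1,\ldots,x_n$. We claim that, on $\Gamma$,
\begin{equation}\label{eq:three}
\begin{aligned}
-\eta\le\Phi_r(x)&\le1\,,\\
\Phi_r(x)&\le\eta&&\text{if }m(x)\ge\nu(r-\gamma)\,,\\
\Phi_r(x)&\ge1-2\eta&&\text{if }m(x)\le\nu(r+\gamma)\,.
\end{aligned}
\end{equation}
Suppose first that $w_k>1$ for some $k\in B$. Then $T_k(x)<a$, so $a=s-1/N$ and $|\Phi(x)|\le\eta_N$. Also
\[
|\Psi_r(x)|\le\prod_{k\in B}(w_k+|1-w_k|)\le\left(2e^{K\lambda_NL}\right)^N\le e^{N^2}\,.
\]
Thus $|\Phi_r(x)|\le\eta$, and the first two lines of \eq{three} hold. The condition in the third line cannot occur in this case, since it implies that $T_k(x)\ge r+\gamma\ge s+1/N$ for some $k\in B$, and hence that $\Phi(x)\ge1-\eta_N$.

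Otherwise, $\Psi_r(x)$ is the probability that a sum of at most $N$ independent Bernoulli variables, with mean $m(x)$, does not exceed $\nu(r)$. Under either condition in \eq{three}, $|m(x)-\nu(r)|\ge\lambda_1n^7/8$. By \eq{chernoff} the relevant tail probability is at most $\exp(-(\lambda_1n^7/8)^2/(4N))\le\eta$. Together with the bounds on $\Phi$, this proves \eq{three}.

To see that $\Phi_{s'}$ is a gate of order $n$ at $s'$, it remains to check that, for $x\in\Gamma$ and $k\le n$,
\begin{align*}
m(x)<\nu(s'-\gamma)\ &\Longrightarrow\ T_k(x)>s'-4\gamma\,,\\
m(x)>\nu(s'+\gamma)\ &\Longrightarrow\ T_k(x)<s'+4\gamma\,.
\end{align*}
This is clear for points of the curve $R$, so let $x=S(t)$, and recall that $m(S(\cdot))$ is nonincreasing. In the first case take $r=s'-2\gamma$. By \eq{three} and \eq{basic},
\[
S_k(t)-2\eta\le E\Phi_r(S(X_k))=E\Phi_r(R(Y_k))\le R_k(s'-3\gamma)+\eta\,,
\]
so $S_k(t)<R_k(s'-4\gamma)$ by \eq{drop}. In the second case take $r=s'+2\gamma$. Then
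\[
S_k(t)+\eta\ge E\Phi_r(S(X_k))=E\Phi_r(R(Y_k))\ge R_k(s'+3\gamma)-2\eta\,,
\]
so $S_k(t)>R_k(s'+4\gamma)$.
\end{proof}

In the opposite direction, we perturb a sequence of exponential distributions and then repair the damage to \eq{luce} at earlier and earlier times. A convergent series ensures that all the repairs fit in after time zero.

\begin{Proposition}\label{prop:counter}
Let $q_1\le q_2\le\cdots$ be powers of two with $1\le q_n\le n$ and $\sum_l1/q_{2^l}<\infty$. Let $\mu_k\ge2$ be an integer multiple of $q_k$ and let $Y_k\sim\exp(\mu_k)$. Then there is a sequence $X$ with the same causes as $Y$, in which $X_k$ has a continuous hazard rate with values in $[\mu_k-1,\mu_k+1]$, such that no nondecreasing $g$ satisfies $X_k\sim g(Y_k)$ for all $k$.
\end{Proposition}

\begin{proof}[\bf Proof:]
Write $\|y\|=\max(\sup|y|,\sup|y'|)$. We look for $S_k(s)=e^{-\mu_ks}(1+y_k(s))$, where $y_k\in C^1[0,\infty)$, $y_k(0)=0$ and $\|y_k\|\le1/2$. The hazard rate $\mu_k-y_k'/(1+y_k)$ is then as required. Denote $\mu(A)=\sum_{k\in A}\mu_k$, $\Pi_A=\prod_{k\in A}(1+y_k)$ and
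\[
I(A)=\int_0^\infty e^{-\mu(A)s}(\Pi_A-1)\,ds\,,\qquad J(i,A)=\int_0^\infty e^{-\mu(A)s}y_i'\,\Pi_{A\setminus\{i\}}\,ds\,.
\]
A direct computation and an integration by parts give
\begin{equation}\label{eq:IJ}
p_X(i,A)=\frac{\mu_i}{\mu(A)}+\mu_iI(A)-J(i,A)\,,\qquad\sum_{i\in A}J(i,A)=\mu(A)I(A)\,.
\end{equation}
So it suffices to make all the $J(i,A)$ vanish.

In this proof $C$ denotes absolute constants. We fix $C_1>3$ large compared with them, and then fix $l_0$ sufficiently large. Let $a_l=C_1\sum_{j>l}1/q_{2^j}$. We start from $y_k=0$ for all $k$ and carry out stages $l=l_0,l_0+1,\ldots$. At stage $l$ we use the notation
\[
n=2^l\,,\quad q=q_n\,,\quad a=a_l\,,\quad M=n^4/q\ge n^3\,,\quad\delta=e^{-C_1M/40}\,,\quad x=q(s-a)\,.
\]
The stage alters only $y_1,\ldots,y_n$, and only in the window $0\le x\le3$, which lies to the left of $a_{l-1}=a+C_1/q$. Before the stage, all the $y_k$ vanish on $[0,a_{l-1}]$ and $J(i,A)=0$ whenever $\mu(A)\le(n/2)^4$. After it, we will have $J(i,A)=0$ whenever $\mu(A)\le n^4$.

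{\em Step 1: adding oscillations.} Let $\chi$ be the convolution of the indicator of $[1/2,5/2]$ with $M+2$ uniform densities on centered intervals of length $1/(M+2)$. Then $\chi\in C^{M+1}$ is nonnegative, is supported on $[0,3]$, equals $1$ on $[1,2]$, and satisfies $|\chi^{(j)}|\le(CM)^j$ for $0\le j\le M+1$. Let $\chi_0(x)=\chi(3x-3)$, $\epsilon=4^{-n}$ and $\omega_k=3^kM^3$. For $k\le n$, add to $y_k$ the function
\[
u_k(s)=\epsilon\chi(x)\cos\omega_kx\,.
\]
Since $n$ is large, $\|u_k\|\le1/n$.

If $\xi=\sum_kc_k\omega_k$, where the $c_k$ are integers, not all zero, with $|c_k|\le2$, then $|\xi|\ge M^3$. Let $f(x)$ be $e^{-bx}$, with $0\le b\le2M$, multiplied by between $1$ and $n$ factors, each equal to $\chi$, $\chi_0$ or $\epsilon\chi'$. Then $|f^{(M)}|\le(CnM)^M$, and $M$ integrations by parts give, for any phase $\varphi$,
\begin{equation}\label{eq:osc}
\left|\int_0^3f(x)\cos(\xi x+\varphi)\,dx\right|\le(C/M)^M\,.
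\end{equation}

Let $\mu(A)\le n^4$. For $i>n$ we have $J(i,A)=0$. For $i\le n$, expand the contribution of the new window to $e^{\mu(A)a}J(i,A)$ into integrals of the form \eq{osc}. This is possible because $\omega_i$ occurs in every term with coefficient $\pm1$, and it shows that the contribution is at most $C^n(C/M)^M$ in absolute value. The old windows contribute zero if $\mu(A)\le n^4/16$, and otherwise at most $2^ne^{-\mu(A)C_1/q}\le2^ne^{-C_1M/16}$. In view of \eq{IJ}, we now have
\begin{equation}\label{eq:errors}
qe^{\mu(A)a}|I(A)|\le\delta^2\,,\qquad qe^{\mu(A)a}|J(i,A)|\le\delta^2\qquad(\mu(A)\le n^4)\,.
\end{equation}

{\em Step 2: linear independence.} Fix $k\le n$. Consider the pairs $(\tau,r)$, with $\tau\in\{0,1,2\}^{[n]\setminus\{k\}}$ and $r$ a nonnegative integer, for which
\[
b_{\tau r}=r+\frac1q\Big(\mu_k+\sum_{j:\,\tau_j\ne0}\mu_j\Big)\le M\,.
\]
There are at most $3^n(M+1)$ of them. In the window define
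\begin{equation}\label{eq:phi}
\phi_{\tau r}=e^{-b_{\tau r}x}\prod_{j:\,\tau_j=1}(1+u_j(s))\prod_{j:\,\tau_j=2}u_j'(s)\,.
\end{equation}
We claim that the least eigenvalue of the matrix $G=\left(\int\chi_0\phi_{\tau r}\phi_{\tau'r'}\,dx\right)$ is at least $C^{-M}$.

On the support of $\chi_0$ we have $\chi=1$. There the factor of \eq{phi} that belongs to $j$ is one of
\[
1\,,\qquad1+\epsilon\cos\varphi_j\,,\qquad-\epsilon q\omega_j\sin\varphi_j\,,
\]
with $\varphi_j=\omega_jx$. Let $\bar G$ be obtained from $G$ by averaging each integrand over independent uniform phases $\varphi_j$. By \eq{osc}, the entries of $G-\bar G$ are at most $C^n(C/M)^M$ in absolute value. For a uniform phase, the Gram matrix of the three displayed functions has least eigenvalue at least $\epsilon^2/6$. Taking tensor products, we get for every real vector $c=(c_{\tau r})$ that
\[
c^{\mathsf T}\bar Gc\ge\Big(\frac{\epsilon^2}6\Big)^n\sum_\tau\int_{4/3}^{5/3}e^{-2b_{\tau0}x}\Big(\sum_rc_{\tau r}e^{-rx}\Big)^2dx\ge C^{-M}\sum_{\tau,r}c_{\tau r}^2\,.
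\]
For the last inequality we used $n^2\le M$ and $b_{\tau0}\le M$. We also used that the coefficients of a polynomial of degree at most $M$ are bounded by $C^M$ times its $L^2$ norm on a fixed interval, as is seen by expanding in Legendre polynomials. Since $G-\bar G$ is negligible compared with $C^{-M}$, the claim follows.

{\em Step 3: correcting the errors.} For $k=1,\ldots,n$ in turn, we add to $y_k$ a function $D=\chi_0\sum c_{\tau r}\phi_{\tau r}$ with $\|D\|\le\delta$, chosen as follows. Let $\tilde\phi_{\tau r}$ be \eq{phi} with the current $y_j$ in place of $u_j$. In the window $\|y_j-u_j\|\le\delta$. Hence the matrix $\left(\int\chi_0\tilde\phi_{\tau r}\phi_{\tau'r'}\,dx\right)$ differs from $G$ by at most $C^M\delta$ in norm. As $C_1$ is large, it has an inverse of norm at most $C^M$. We can therefore give the integrals $\int D\tilde\phi_{\tau r}\,dx$ any values in $[-\delta^2,\delta^2]$, with $\|D\|\le C^M\delta^2\le\delta$.

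Let $k\in A$ and $\mu(A)\le n^4$. Put $A_0=A\cap[n]$ and $r=\mu(A\setminus A_0)/q$. This is an integer, because $q$ divides $\mu_j$ for all $j>n$. The numbers $I(A)$ and $J(i,A)$, $i\in A_0$, depend on $A$ only through $(A_0,r)$. Adding $D$ to $y_k$ changes $qe^{\mu(A)a}I(A)$ by exactly $\int D\tilde\phi_{\tau r}\,dx$, where $\tau$ is the indicator of $A_0\setminus\{k\}$. For $i\in A_0\setminus\{k\}$, it changes $qe^{\mu(A)a}J(i,A)$ by the same expression with $\tau_i$ replaced by $2$. Different quantities correspond to different pairs $(\tau,r)$. So by \eq{errors} we can choose $D$ to make all of them zero, and then $J(k,A)=0$ by \eq{IJ}.

Sets that do not contain $k$ are unaffected, so \eq{errors} remains valid and no earlier correction is undone. After $k=n$ we have $J(i,A)=0$ whenever $\mu(A)\le n^4$, and the stage is complete.

The windows are disjoint, and $\|y_k\|\le2^{1-l}$ in the window of stage $l$. Thus the limiting functions $y_k$ are of the required form, and all the $J(i,A)$ vanish by dominated convergence. Finally, if $X_k\sim g(Y_k)$ for a nondecreasing $g$, then $S_k^{1/\mu_k}$ does not depend on $k$. But in the first window $y_k=0$ for $k>2^{l_0}$, while $y_1$ is not identically zero, since $\delta<\epsilon$.
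\end{proof}

We can now prove the main result.

\begin{Theorem}\label{thm:main}
Let $\lambda$ be a sequence of positive numbers and let $K>1$. The following are equivalent.
\begin{description}
\item{(a)} $\lambda$ is slow.
\item{(b)} Every $Y\in\cH(\lambda,K)$ is determined by its causes.
\item{(c)} Every sequence of exponential variables in $\cH(\lambda,K)$ is determined by its causes.
\end{description}
\end{Theorem}

\begin{proof}[\bf Proof:]
Assume (a), and let $X$ have the same causes as $Y\in\cH(\lambda,K)$. By \prop{bounded} we may assume, after relabeling, that $\lambda_k\uparrow\infty$ and that \eq{slow} holds. Let $n_j=2^{10^j}$, so that $n_{j+1}=n_j^{10}$, and let $\epsilon_j=(\log n_j)/(K\lambda_{n_{j+1}})$. Since
\[
\sum_{n_{j+1}<k\le n_{j+2}}\frac1{k\lambda_k}\le\frac{\log n_{j+2}}{\lambda_{n_{j+1}}}=100K\epsilon_j\,,
\]
we have $\sum_j\epsilon_j=\infty$. Given $L>0$ and a large $j_0$, choose $j_1$ and numbers $d_j\in[0,\epsilon_j]$, $j_0\le j<j_1$, whose sum is $L$. Replace by zero those $d_j$ that are smaller than $2/n_j$. This reduces the sum by at most $4/n_{j_0}$.

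Start with the constant gate of order $n_{j_1}$ at $0$. For $j=j_1-1,\ldots,j_0$, move the gate forward by $d_j$ while lowering its order to $n_j$, using \lem{gate} when $d_j>0$. We end with a gate of order $n_{j_0}$ at a point of $[L-4/n_{j_0},L]$. Properties (ii) and (iii) cannot both apply to one $x$, and $j_0$ is arbitrarily large. So there are no $x\in\Gamma$ and $k,k'$ with $T_k(x)<L<T_{k'}(x)$. As $L$ is arbitrary, \eq{clock} holds, and (b) follows.

Clearly (b) implies (c). Suppose that (a) fails. After relabeling, $\lambda_k\uparrow\infty$ and the series in \eq{slow} converges, so $\sum_l1/\lambda_{2^l}<\infty$ by condensation. Let $c=(K-1)/3$. By a change of time unit we may assume that $\lambda_1\ge\max(1,1/c)$. Let $q_k$ be the largest power of two not exceeding $\min(c\lambda_k,k)$, and let $\mu_k$ be a multiple of $q_k$ in $[(1+c)\lambda_k,(1+2c)\lambda_k]$. \prop{counter} applies and shows that (c) fails.
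\end{proof}

Since $[\mu_k-1,\mu_k+1]\subset[\lambda_k,K\lambda_k]$, the sequence $X$ in this counterexample is itself in $\cH(\lambda,K)$. Thus the threshold is the same if uniqueness is only required within that class.

We turn to finitely many variables. Counting survivors locates time with an error of order $n^{-1/2}$ in the bulk of the distributions. To do better we use majorants and minorants of exponential type, in the manner of Beurling and Selberg (see \cite{vaaler}), and make them multi-affine by passing to polar forms (see \cite{ramshaw}). The properties that we need are verified in the proof.

\begin{Theorem}\label{thm:finite}
For every $K\ge1$ there are constants $0<c_K<C_K<\infty$ such that the following holds for all $n\ge2$. If $Y_1,\ldots,Y_n$ have hazard rates with values in $[1,K]$ and $X_1,\ldots,X_n$ have the same causes, then for some strictly increasing $g$,
\begin{equation}\label{eq:rate}
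\max_{k\le n}\ \sup_t\left|F_{X_k}(t)-F_{g(Y_k)}(t)\right|\le C_Kn^{-\min(1,2/K)}\,.
\end{equation}
Moreover, there are such $X$ and $Y$, which even have the same distribution of ranks, for which the left side is at least $c_Kn^{-\min(1,2/K)}$ for every nondecreasing $g$.
\end{Theorem}

\begin{proof}[\bf Proof:]
Here constants depend only on $K$. For \eq{rate} we may assume that $n$ is large. Let $\rho_k$ be the distribution function of $V_k=e^{-KY_k/2}$. Then $\theta\rho_k'(\theta)/\rho_k(\theta)\in[2/K,2]$ a.e.\ on $(0,1)$, so that
\begin{equation}\label{eq:rho}
\Big(\frac{\theta'}\theta\Big)^{2/K}\le\frac{\rho_k(\theta')}{\rho_k(\theta)}\le\Big(\frac{\theta'}\theta\Big)^2\,,\qquad0<\theta\le\theta'\le1\,.
\end{equation}
In particular $\theta^2\le\rho_k(\theta)\le\theta^{2/K}$. For $x\in[0,1]^n$ let $\theta_k=\theta_k(x)=\rho_k^{-1}(x_k)\in[0,1]$. Let $\Delta\le1$ be the supremum over $t$ of the diameter of
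\[
\{\theta_k(S(t)),\,\theta_k(S(t-))|\ k\le n\}\,.
\]
With $\Gamma$ as before, the numbers $\theta_k(x)$ are within $\Delta$ of each other for every $x\in\Gamma$. Our goal is to show that $\Delta\le C/n$. Assume that $\Delta>0$ and put
\[
N=\lfloor n/2\rfloor-1\,,\qquad m=\min\left(c_1N,\,N^{1/3}/\Delta\right)\ge N^{1/3}\,,
\]
where $c_1\in(0,1)$ is a small constant. The constants $C$ in Steps 1--3 do not depend on $c_1$. Fix two indices $i,j$, two disjoint subsets $B,B'$ of $[n]\setminus\{i,j\}$ of size $N$, and a level $v\in[1/m,1]$.

{\em Step 1: normalization.} For $x\in\Gamma$, let $b=\lceil4K\rceil$ and
\begin{align*}
w_k&=\frac{v^2x_k}{\rho_k(v)}\quad(k\in B)\,,& z&=\Big(\frac1N\sum_{k\in B}w_k\Big)^{1/2}\,,& d&=\max_{k\le n}|\theta_k-v|\,,\\
\chi&=1_{\{z\le v\}}\,,& W&=(1+m|z-v|)^{-2b}\,,&\xi&=m^2d^2/N\,.
\end{align*}
By \eq{rho}, $\sqrt{w_k}$ lies between $v(\theta_k/v)^{1/K}$ and $\theta_k$. Hence it is in $[0,1]$, on the same side of $v$ as $\theta_k$, and within $d$ of $v$. As $z$ lies between the smallest and the largest $\sqrt{w_k}$,
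\begin{equation}\label{eq:var}
\Sigma:=\sum_{k\in B}(w_k-z^2)^2\le4d^2\sum_{k\in B}(\sqrt{w_k}+z)^2\le16Nd^2z^2\,.
\end{equation}
Moreover, with $u=m|\theta_k-v|$, we have $1+m|\sqrt{w_k}-v|\ge(1+u)^{1/K}$. For $\theta_k\le v$ this follows from $v-\sqrt{w_k}\ge(v-\theta_k)/K$. For $\theta_k>v$ it follows from $mv\ge1$, since $a((1+u/a)^{1/K}-1)$ is nondecreasing in $a$. Consequently, if all the $\theta_k$ are on one side of $v$, at distance at least $h$ from it, then
\begin{equation}\label{eq:W}
W\le(1+mh)^{-8}\,.
\end{equation}

{\em Step 2: local tests.} With $\sinc u=(\sin u)/u$, define the entire functions
\[
f_\pm(u)=\frac{\int_u^\infty\sinc^{2b+2}y\,dy}{\int_{-\infty}^\infty\sinc^{2b+2}y\,dy}\pm C_0\left(\sinc^{2b}u+\sinc^{2b}(u-1)\right)\,.
\]
The functions $\sin u$ and $\sin(u-1)$ have no common zero, and $|\sinc(u+\zeta)|\le Ce^{2|\zeta|}/(1+|u|)$ for real $u$ and complex $\zeta$. So for a large enough $C_0$,
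\begin{align*}
\pm\left(f_\pm(u)-1_{\{u\le0\}}\right)&\ge(1+|u|)^{-2b}\,,\\
\left|f_\pm(u+\zeta)-1_{\{u\le0\}}\right|&\le C(1+|u|)^{-2b}e^{C|\zeta|}\,.
\end{align*}
The formula $Q_\pm(\zeta^2)=f_\pm(m(\zeta-v))+f_\pm(-m(\zeta+v))-1$ defines entire functions $Q_\pm$, as its right side is even in $\zeta$. They satisfy
\begin{equation}\label{eq:Q}
\pm\left(Q_\pm(z^2)-\chi\right)\ge W\,,\qquad\left|Q_\pm(\zeta^2)-\chi\right|\le CWe^{Cm|\zeta-z|}\,.
\end{equation}
When $z>0$, every complex $w$ has a square root $\zeta$ with $|\zeta-z|\le|w-z^2|/z$. Cauchy's estimate on the circle of radius $rz/m$ around $z^2$ then gives
\begin{equation}\label{eq:der}
\left|Q_\pm^{(r)}(z^2)\right|\le W(Cm/z)^r\,,\qquad r\ge1\,.
\end{equation}
Let $\tilde Q_\pm$ be the Taylor polynomial of degree $N$ of $Q_\pm$ at $0$. By \eq{Q}, $|Q_\pm(w)|\le Ce^{Cm}$ for $|w|\le6$. If $c_1$ is small, it follows that $|Q_\pm-\tilde Q_\pm|\le Ce^{Cm}3^{-N}\le e^{-N}$ for $|w|\le2$. Hence the $r$th derivatives of $Q_\pm$ and $\tilde Q_\pm$ at $z^2$ differ by at most $r!\,e^{-N}$.

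Let $e_r(a)$ be the $r$th elementary symmetric polynomial in the numbers $w_k-a$, $k\in B$, and define
\[
\Psi_\pm(x)=\sum_{r=0}^N\frac{(N-r)!}{N!}\,\tilde Q_\pm^{(r)}(a)\,e_r(a)\,.
\]
Since $e_r'(a)=-(N-r+1)e_{r-1}(a)$, this does not depend on $a$. Taking $a=0$ shows that $\Psi_\pm$ is multi-affine in $(x_k)_{k\in B}$. To estimate it, take $a=z^2$. Then $e_1(a)=0$, so that
\[
\Big|\prod_{k\in B}\left(1+\zeta(w_k-a)\right)\Big|^2\le e^{|\zeta|^2\Sigma}\,,
\]
and Cauchy's estimate gives $|e_r(a)|\le(e\Sigma/r)^{r/2}$. We also have $|e_r(a)|\le\binom Nr$ and $(N-r)!/N!\le(e/N)^r$. With \eq{var} and \eq{der}, these bounds yield
\begin{align}\label{eq:polar}
\left|\Psi_\pm(x)-Q_\pm(z^2)\right|&\le W\sum_{r\ge2}(C\xi/r)^{r/2}+(N+1)e^{-N}\nonumber\\
&\le CW\xi e^{C\xi}+N^{-2}\,.
\end{align}
This also holds when $z=0$, since then all the $w_k$ vanish.

{\em Step 3: global tests.} Let $Z$ be a sum of independent Bernoulli variables with means $x_k$, $k\in B'$. Let $\ell(\theta)=(\sum_{k\in B'}\rho_k(\theta))^{1/2}$ for real $\theta$. Then $\ell'(\theta)\ge\ell(\theta)/(K\theta)\ge\sqrt N/K$ a.e.\ on $(0,1)$. Put $y=\sqrt{2\log N}$. Let $\pi_1,\pi_2,\pi_3$ be the probabilities that $\sqrt Z$ is, respectively, below, in and above the interval $[\ell(v-\Delta)-y,\,\ell(v+\Delta)+y]$. These are multi-affine in $(x_k)_{k\in B'}$. Therefore $\Phi_\pm=\pi_1+\pi_2\Psi_\pm$ is multi-affine and involves neither $x_i$ nor $x_j$. We claim that, on $\Gamma$,
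\begin{equation}\label{eq:sandwich}
-CN^{-2}\le\pm(\Phi_\pm-\chi)\le CW+CN^{-2}\,.
\end{equation}
Write
\[
\Phi_\pm-\chi=\pi_1(1-\chi)-\pi_3\chi+\pi_2(\Psi_\pm-\chi)\,.
\]
If $\chi=1$, then some $\theta_k$ is at most $v$, so all are at most $v+\Delta$, and $\pi_3\le e^{-y^2}=N^{-2}$ by \eq{chernoff}. Similarly $\pi_1\le N^{-2}$ if $\chi=0$. Thus only the last term needs attention.

Choose $c_0>0$ so that the right side of \eq{polar} is at most $W+N^{-2}$ when $\xi\le c_0$. In that case \eq{sandwich} follows from \eq{Q}. If $\xi>c_0$, then $md>\sqrt{c_0N}$, while $m\Delta\le N^{1/3}$, so $d\ge4\Delta$. All the $\theta_k$ are then on one side of $[v-\Delta,v+\Delta]$, at distance at least $d/2$ from it. By \eq{W}, $W\le CN^{-4}$. By \eq{chernoff},
\[
\pi_2\le\exp\left(-\Big(\big(\tfrac{\sqrt Nd}{2K}-y\big)^+\Big)^2\right)\le N^2e^{-Nd^2/(8K^2)}\,.
\]
By \eq{Q} and \eq{polar}, $|\Psi_\pm-\chi|\le CWe^{C\xi}+N^{-2}$, where $\xi\le c_1^2Nd^2$. For small $c_1$ we obtain $\pi_2|\Psi_\pm-\chi|\le CN^{-2}$, and \eq{sandwich} is proved.

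{\em Step 4: the upper bound.} Let $U=\{t|\,z(S(t))\le v\}$. Note that $t\in U$ implies $[t,\infty)\subset U$. Let $k\in\{i,j\}$. At $x=R(Y_k)$ all of $\theta_1,\ldots,\theta_n$ equal $V_k$, and $\chi=1_{\{V_k\le v\}}$. Applying \eq{basic} to $\Phi_\pm$ and using \eq{sandwich} and \eq{W}, we get
\[
|P(X_k\in U)-\rho_k(v)|\le CE(1+m|V_k-v|)^{-8}+CN^{-2}\le C\,\frac{\rho_k(v)}{mv}\,.
\]
To verify the last inequality, note first that $\{V_k<v/2\}$ contributes at most $2\rho_k(v)/(mv)$ to the expectation. Next, for a.e.\ $\theta\ge v/2$, \eq{rho} gives $\rho_k'(\theta)\le4(1+m|\theta-v|)\rho_k(v)/v$. Finally, $N^{-2}\le v/m\le\rho_k(v)/(mv)$.

By \eq{rho} again, there is a constant $C_2\ge1$ such that, whenever $C_2/m\le v\le1$,
\[
\left|\rho_k^{-1}(P(X_k\in U))-v\right|\le C_2/m\,.
\]
If $t\in U$ then $S_k(t-)\le P(X_k\in U)$, and otherwise $S_k(t)\ge P(X_k\in U)$. So for every $t$ and every such $v$, the numbers $\theta_k(S(t))$ and $\theta_k(S(t-))$, $k\in\{i,j\}$, are either all at most $v+C_2/m$ or all at least $v-C_2/m$. If their diameter exceeded $2C_2/m$, this would fail for $v$ equal to the midpoint of their range. Since $i,j$ are arbitrary, $m\Delta\le2C_2$. For large $n$ this rules out $m=N^{1/3}/\Delta$. Hence $m=c_1N$ and $\Delta\le C/n$.

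The function $\theta_1(S(t))$ decreases from $1$ to $0$, with jumps of size at most $\Delta$. Convolving it with a sufficiently concentrated normal density gives a decreasing homeomorphism $\vartheta:\mathbb{R}\to(0,1)$ that is within $\Delta+1/n$ of it. Thus $|\vartheta(t)-\theta_k(S(t))|\le C/n$ for all $k$ and $t$. Let $g(s)=\vartheta^{-1}(e^{-Ks/2})$, so that $P(g(Y_k)>t)=\rho_k(\vartheta(t))$. Since $\rho_k'(\theta)\le2\theta^{2/K-1}$, the $\rho_k$ are uniformly H\"older with exponent $\min(1,2/K)$, and \eq{rate} follows.

{\em Step 5: the lower bound.} Let $\beta=1/K$. We need a polynomial $G$ of degree at most $2n$, with $G(0)=0$ and $G(1)=1$, such that $G(u)/u$ is nonincreasing and $G(u)/u^\beta$ is nondecreasing on $(0,1]$. For $K\le2$ take $G(u)=u$. For $K>2$ define polynomials $\kappa$ and $H$ by
\[
\kappa(\sin^2\varphi)=\Big(\frac{\sin n\varphi}{n\sin\varphi}\Big)^4\,,\qquad H(u)=\int_u^1\kappa(y)\,dy\,,
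\]
and let $G(u)$ be the appropriate multiple of
\[
u\int_0^1H(uy)y^{-\beta}dy=u^\beta\int_0^uH(y)y^{-\beta}dy\,.
\]
The two expressions give the two monotonicity properties. We have $\kappa(u)\le\min(1,(n^2u)^{-2})$ on $[0,1]$, and $\kappa\ge(2/\pi)^4$ on $[0,n^{-2}]$. Hence $n^2H(u)\le2\min(1,(n^2u)^{-1})$, and $n^2H\ge c$ on $[0,n^{-2}/2]$. So at least a fixed fraction of $\int_0^1H(y)y^{-\beta}dy$ comes from $[0,n^{-2}]$. This means that $G(n^{-2})\ge cn^{-2/K}$ when $K>2$.

Let $e^{-KY_1}$ and $e^{-KY_2}$ have distribution function $G$, and let $e^{-KY_k}$ be uniform on $(0,1)$ for $k\ge3$. All the hazard rates are in $[1,K]$. Let $X_k\sim Y_k$ for $k\ge2$, and let $e^{-KX_1}$ have density $G'(u)(1+\sigma(u)/2)$, where
\[
\sigma(\sin^2(\varphi/2))=\sign\sin(5n\varphi)\,,\qquad0<\varphi<\pi\,.
\]
The sine series of the right side contains only multiples of the frequency $5n$. Hence $\sigma$ is orthogonal on $[0,1]$ to all polynomials of degree at most $5n-2$. In particular, the density integrates to one. Given $e^{-KX_1}=u$, the probability of any ordering of $X_1,\ldots,X_n$ is a polynomial in $u$ of degree at most $3n-2$, and $G'$ has degree at most $2n-1$. So $X$ and $Y$ have the same distribution of ranks.

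There are $5n$ intervals on which $\sigma$ is constant. Across the corresponding time intervals, $F_{X_1}-F_{X_2}$ changes by half of their $G$-measure. One of them has $G$-measure at least $1/(5n)$. The first contains $(0,(5n)^{-2})$, so it has $G$-measure at least $G(n^{-2})/25$. Therefore $\sup_t|F_{X_1}(t)-F_{X_2}(t)|\ge cn^{-\min(1,2/K)}$. Since $g(Y_1)\sim g(Y_2)$ for every $g$, the lower bound follows.
\end{proof}

So far there were no ties. We now allow them and return to the dichotomy of \cite{kella}. A sequence is {\em $g$-geometric} if $X_k\sim g(Y_k)$ for one strictly increasing $g$, where $P(Y_k>r)=(1-\alpha_k)^r$ for $r=0,1,\ldots$ and $\alpha_k\in(0,1)$. Denote the time and the set of causes in a nonempty $A$ by
\[
M_A=\min_{k\in A}X_k\,,\qquad\cC_A=\{k\in A|\,X_k=M_A\}\,.
\]

\begin{Definition}
Causes are independent of comparisons if, for all disjoint nonempty $A$ and $B$, $\cC_A$ is independent of each of the events $\{M_A<M_B\}$, $\{M_A=M_B\}$ and $\{M_A>M_B\}$.
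\end{Definition}

This holds whenever $\cC_A$ is independent of $M_A$ for all $A$. Unlike that property, it depends only on the order of the variables.

\begin{Theorem}\label{thm:ties}
Let $X_1,X_2,\ldots$ be an infinite independent sequence with $p_X(i,A)>0$ for all $A$ and $i\in A$. Put $\lambda_1=1$ and $\lambda_k=P(X_k<X_1)/P(X_1<X_k)$ for $k\ge2$.
\begin{description}
\item{(a)} If $P(X_1=X_2)>0$, then causes are independent of comparisons iff $X$ is $g$-geometric for some strictly increasing $g$.
\item{(b)} If $P(X_1=X_2)=0$ and $\lambda$ is slow, then causes are independent of comparisons iff $X$ is $g$-exponential for some strictly increasing $g$.
\end{description}
\end{Theorem}

\begin{proof}[\bf Proof:]
For exponential and geometric variables, $\cC_A$ and $M_A$ are independent by lack of memory. This gives one direction.

Assume that causes are independent of comparisons. For nonempty $D\subset A$, nonempty $B$ disjoint from $A$, and $k\notin A$,
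\begin{align*}
P(\cC_{A\cup B}=D)&=P(\cC_A=D)P(M_A<M_B)\,,\\
P(\cC_{A\cup\{k\}}=D\cup\{k\})&=P(\cC_A=D)P(M_A=X_k)\,.
\end{align*}
By the first identity, $w(D)=P(\cC_A=D)/P(\cC_A=\{1\})$ is the same for all $A\supset D\cup\{1\}$, and the law of every $\cC_A$ is proportional to $w$. Clearly $w(\{k\})=\lambda_k$. The two identities together give $w(D\cup\{k\})=b_kw(D)$, with $b_k=P(M_A=X_k)/P(M_A<X_k)$. Taking $D$ to be a singleton shows that $b_k$ does not depend on $A$, and that $b_k\lambda_i=b_i\lambda_k$. So for some $\delta\ge0$ we have $b_k=\delta\lambda_k$ and
\[
w(D)=\delta^{|D|-1}\prod_{k\in D}\lambda_k\,.
\]
If $P(X_1=X_2)=0$, then $\delta=0$ and \eq{luce} holds. Hence (b) follows from \thm{main}.

Otherwise $\delta>0$. Every $\cC_A$ then has the same law as for geometric variables $Y_k$ with $\alpha_k/(1-\alpha_k)=\delta\lambda_k$. Since $P(i\in\cC_A)=E\prod_{k\in A\setminus\{i\}}S_k(X_i-)$, \eq{basic} holds for left limits as well. Pass to a subsequence along which $1-\alpha_k\to q\in[0,1]$, $F_{X_k}(t)/\alpha_k\to\phi(t)$ and $F_{X_k}(t-)/\alpha_k\to\phi^-(t)$ for all $t$. For integers $r\ge0$ we have $F_{Y_k}(r)/\alpha_k=\sum_{j=0}^{r-1}(1-\alpha_k)^j\le r$. So \lem{moments} gives, for every $i$ and with $0^0=1$,
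\[
\phi(X_i)\sim\sum_{j=0}^{Y_i-1}q^j\,,\qquad\phi^-(X_i)\sim\sum_{j=0}^{Y_i-2}q^j\,.
\]
Thus $\phi(X_i)\ge1$ almost surely and $P(\phi^-(X_i)=0)=\alpha_i$. Since $\phi(t)\le\phi^-(t')$ for $t<t'$, the set $\{t|\,\phi^-(t)=0,\ \phi(t)\ge1\}$ is a single point, which we call $g(1)$, and $\phi$ vanishes to its left. Therefore $P(X_i<g(1))=0$ and $P(X_i=g(1))=\alpha_i$ for all $i$.

Let $X_k'$ be independent, each distributed like $X_k$ given $X_k>g(1)$, with sets of causes $\cC_A'$. Then
\[
P(\cC_A=D)=\prod_{k\in D}\alpha_k\prod_{k\in A\setminus D}(1-\alpha_k)+P(\cC_A'=D)\prod_{k\in A}(1-\alpha_k)\,.
\]
For $Y$, lack of memory gives the same equation with $\cC_A$ in place of $\cC_A'$. Hence $\cC_A'\sim\cC_A$. Repeating the argument for $X'$, and so on, gives points $g(1)<g(2)<\cdots$ with $P(X_i=g(r))=\alpha_i(1-\alpha_i)^{r-1}$. This proves (a).
\end{proof}

\section{Some discussion}\label{discussion}

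\begin{Example}\rm
For exponential variables whose rates are powers of two, the criterion applies to each sequence separately: it is determined by its causes iff its rates are slow. One direction is \thm{main}. For the other, rescale and relabel so that $2\le\mu_1\le\mu_2\le\cdots$, and apply \prop{counter} with $q_k=\min(\mu_k,2^{\lfloor\log_2k\rfloor})$. Thus, after rounding to powers of two, the rates $\log k\,\log\log k$ give a sequence that is determined by its causes, while the rates $\log k\,(\log\log k)^2$ do not.
\end{Example}

\begin{Remark}\rm
Formula \eq{luce} implies that causes are independent of comparisons. The sequences of \prop{counter} therefore show that the growth condition cannot be removed from \thm{ties}(b). No such condition appears in \thm{ties}(a). So the exponential and geometric cases, which are parallel in \cite{kella}, behave differently once time is not observed.
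\end{Remark}

\begin{Remark}\rm
Being determined by the causes does not require that infinitely many competitors survive. For exponential rates $\lambda_k=\log k\,\log\log k$, $k\ge3$, we have $\sum_ke^{-\lambda_ks}<\infty$ for all $s>0$. Hence only finitely many variables exceed any positive time. Nevertheless, the distributions are determined, up to $g$, on the entire time axis. This is the regime for which \lem{gate} is designed.
\end{Remark}

\begin{Remark}\rm
The assumption of \thm{finite} is really about hazard ratios. If $n$ lifetimes have positive hazard rates with $h_k\le Kh_j$ for all $j,k$, then the time change $s\mapsto\int_0^s\min_kh_k(u)\,du$ brings all the rates into $[1,K]$. For $K\le2$ the ambiguity has order $1/n$. The slower order for $K>2$ comes from the right tails of the long lived variables, where the other competitors are almost never present.
\end{Remark}

\begin{Remark}\rm
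Take $K=1$ in \thm{finite}. If $p_X(i,A)=1/|A|$ for all $i\in A\subset[n]$, then any two of the distribution functions differ by at most $C/n$, and no atom exceeds $C/n$, for an absolute constant $C$. This applies in particular to hereditary go-first fair dice, in the terminology of \cite{ghr}.
\end{Remark}

\begin{Remark}\rm
Two limitations should be noted. First, when $\lambda$ is not slow, \thm{main} provides undetermined exponential sequences with rates within any prescribed factor $K>1$ of $\lambda_k$, but the construction uses divisibility of the rates. We do not know whether the sequence with rates exactly $1,2,3,\ldots$ is determined by its causes. Second, all our results assume that the probabilities \eq{p} are known exactly. They concern identification, and make no claim about estimation from samples.
\end{Remark}

\end{document}
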